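\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{graphicx}
\usepackage{algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short complexity proof for stochastic cubic regularized\\ Newton methods with momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic cubic regularized Newton (SCRN) methods with momentum need only one Hessian sample per iteration. For two such methods with accurate gradients, Yang, He, Wang, and Peng showed that $\mathcal{O}(\max\{\epsilon_g^{-7/4},\epsilon_H^{-7}\})$ and $\mathcal{O}(\max\{\epsilon_g^{-5/3},\epsilon_H^{-5}\})$ iterations suffice to reach an approximate second-order stationary point. We give one short, elementary proof of both results, with the same assumptions, parameters, and explicit constants. The proof uses no potential function. It compares two numbers, the average scaled step length and the average Hessian error. If the first dominates, the decrease of the objective bounds both. If the second dominates, the contraction of the momentum update bounds both.
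\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the possibly nonconvex problem
\begin{align}\label{pb}
\min_{x\in\R^n} f(x),
\end{align}
where $f$ is bounded below and has a Lipschitz continuous Hessian. Gradients can be estimated to any prescribed accuracy, whereas the Hessian is observed only through unbiased samples with a bounded third central moment. Our aim is to simplify the complexity analysis of stochastic cubic regularized Newton (SCRN) methods in this setting.

With exact derivatives, the method of Nesterov and Polyak \cite{NP} finds a point with $\|\nabla f(x)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2 f(x))\ge-\epsilon_H$ in $\mathcal{O}(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ iterations. Subsampled variants \cite{KL,TSJRJ} retain this order by using large batches. Chayti, Doikov, and Jaggi \cite{CDJ} replaced the batches with momentum. In their bound the Hessian noise, assumed to be almost surely bounded, contributes a term of order $\epsilon_g^{-7/4}$. Yang, He, Wang, and Peng \cite{YHWP} assumed only a third moment in the Frobenius norm. They obtained the complexity $\mathcal{O}(\max\{\epsilon_g^{-7/4},\epsilon_H^{-7}\})$ for Polyak momentum and, under a smoothness condition on the samples, $\mathcal{O}(\max\{\epsilon_g^{-5/3},\epsilon_H^{-5}\})$ for the recursive momentum of \cite{CO}. These are the two theorems that we reprove.

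The proof in \cite{YHWP} runs through seven lemmas. At every iteration it splits products into pure powers by Young's inequality. For each method separately, it then tunes an error recursion, chooses weights for a potential function, and proves a descent inequality for that potential. The analysis in \cite{CDJ} has no potential. It bounds the accumulated Hessian error by a bias term and a variance term, and absorbs the bias into the decrease of $f$; a similar absorption is used for finite sums in \cite{PKT}. These two works have different assumptions and do not cover the theorems of \cite{YHWP}.

We leave the products intact and average them over the whole run by H\"older's inequality. This gives two scalar inequalities in two unknowns: the cubic mean $r$ of the scaled steps and the cubic mean $e$ of the Hessian errors. The inequalities never have to be combined, because the first alone bounds $r$ when $r\ge4e$, and the second alone bounds $e$ when $r<4e$. Table~\ref{tab} compares the three approaches.

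\begin{table}[htbp]
\centering
\caption{Analyses of SCRN methods with momentum.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.2}
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c|c|c}
\hline
& Hessian momentum & Hessian noise & tool for third moments & final step\\
\hline
\cite[Theorem 3.3]{CDJ} & Polyak & bounded a.s. & matrix moment inequality & absorption of the bias\\
\cite{YHWP} & both, separately & third moment & Lipschitz Hessian of $\|\cdot\|^3$ & two weighted potentials\\
this paper & both, together & third moment & scalar identity \eqref{identity} & comparison of $r$ and $4e$\\
\hline
\end{tabular}}
\end{table}

Several ingredients come from earlier work. The estimates for one cubic step are inexact forms of those in \cite{NP} (see also \cite{CJD}), and they occur as intermediate lines in \cite[Lemmas 2 and 3]{YHWP}. Splitting the momentum error into a predictable part and a centered part is standard \cite{CDJ,CO,YHWP}. A case distinction of the kind above was used for a first-order method by Levy, Kavis, and Cevher \cite[Section 5.2]{LKC}, who compare accumulated errors with accumulated gradients. Finally, our third-moment estimate is an elementary counterpart of the uniform smoothness inequalities for martingales in \cite{HNTW,Pinelis,RX}. Everything that we need from these sources is proved below.

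This paper makes two contributions.
\begin{itemize}
\item We derive both main theorems of \cite{YHWP} from a single bound (Lemma~\ref{lem:main}). Its proof uses only Taylor's theorem, the H\"older and Minkowski inequalities, and elementary algebra.
\item We obtain the explicit constants stated in \cite{YHWP}, which are smaller than those that the calculation given there yields (see Remark~\ref{rem:const}).
\end{itemize}

Section~\ref{sec:nap} fixes the notation and assumptions. Sections~\ref{sec:pm} and~\ref{sec:rm} recall the two methods and state their complexity bounds. Section~\ref{sec:proof} contains the proofs.

\section{Notation and assumptions}\label{sec:nap}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and $\lambda_{\min}$ is the smallest eigenvalue. Negative curvature is measured by $\lambda_-(x):=\max\{0,-\lambda_{\min}(\nabla^2f(x))\}$. The standing hypotheses are those of \cite{YHWP}.

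\begin{assumption}\label{asp:basic}
The function $f$ is twice continuously differentiable, and the following hold for all $x,y\in\R^n$, with constants $f_{\mathrm{low}}\in\R$ and $L,L_F,\sigma>0$.
\begin{enumerate}[{\rm (a)}]
\item $f(x)\ge f_{\mathrm{low}}$.
\item $\|\nabla^2f(y)-\nabla^2f(x)\|\le L\|y-x\|$ and $\|\nabla^2f(y)-\nabla^2f(x)\|_F\le L_F\|y-x\|$.
\item For each $\delta\in(0,1)$, a gradient estimator $G_\delta$ satisfies $\E_\zeta[\|G_\delta(x;\zeta)-\nabla f(x)\|^{3/2}]\le\delta^{3/2}$.
\item A Hessian estimator $H$ satisfies $\E_\xi[H(x;\xi)]=\nabla^2f(x)$ and $\E_\xi[\|H(x;\xi)-\nabla^2f(x)\|_F^3]\le\sigma^3$.
\end{enumerate}
\end{assumption}

\begin{remark}
(i) By Taylor's theorem and Assumption~\ref{asp:basic}(b), all $x,h\in\R^n$ satisfy
\begin{align}
&f(x+h)\le f(x)+\nabla f(x)^Th+\tfrac12h^T\nabla^2f(x)h+\tfrac L6\|h\|^3,\label{taylor0}\\
&\|\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h\|\le\tfrac L2\|h\|^2.\label{taylor1}
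\end{align}
(ii) As usual, the samples $(\zeta^k,\xi^k)$ of iteration $k$ are independent of the past, and minimizers of subproblems are selected measurably. We take $H$ to be symmetric. This loses nothing, since symmetrizing $H$ preserves both the subproblems and all assumptions on $H$.
\end{remark}

The target of the methods is the following notion from \cite{YHWP}.

\begin{definition}
Let $\epsilon_g,\epsilon_H\in(0,1)$. A random point $x$ is an $(\epsilon_g,\epsilon_H)$-stochastic second-order stationary point (SSOSP) of \eqref{pb} if $\E[\|\nabla f(x)\|^{3/2}]\le\epsilon_g^{3/2}$ and $\E[\lambda_{\min}(\nabla^2f(x))^3]\ge-\epsilon_H^3$.
\end{definition}

The second condition follows from $\E[\lambda_-(x)^3]\le\epsilon_H^3$, which is what we will prove.

\section{SCRN with Polyak momentum}\label{sec:pm}

The first method of \cite{YHWP} builds its cubic model from an exponential moving average of Hessian samples. Algorithm~\ref{alg:pm} states it with constant parameters, as used in the complexity theorem.

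\begin{algorithm}[!htbp]
\caption{SCRN with Polyak momentum \cite{YHWP}}\label{alg:pm}
\begin{algorithmic}[0]
\State \textbf{Input:} $x^0\in\R^n$, $\eta>0$, $\theta\in(0,1]$, $\delta\in(0,1)$.
\For{$k=0,1,2,\ldots$}
\State Set $g^k=G_\delta(x^k;\zeta^k)$. Set $M_0=H(x^0;\xi^0)$ if $k=0$, and otherwise
\begin{align}\label{upd-pm}
M_k=(1-\theta)M_{k-1}+\theta H(x^k;\xi^k).
\end{align}
\State Choose $x^{k+1}$ as a global minimizer over $x\in\R^n$ of
\begin{align}\label{model}
(g^k)^T(x-x^k)+\frac12(x-x^k)^TM_k(x-x^k)+\frac1{6\eta}\|x-x^k\|^3.
\end{align}
\EndFor
\end{algorithmic}
\end{algorithm}

From now on, $\Delta:=f(x^0)-f_{\mathrm{low}}$, and $\iota_K$ is uniform on $\{1,\ldots,K\}$ and independent of the run. The next result is \cite[Theorem 1]{YHWP}; we prove it in Section~\ref{subsec:final}.

\begin{theorem}\label{th:pm}
Let Assumption~\ref{asp:basic} hold, let $\epsilon_g,\epsilon_H\in(0,1)$, and set
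\[
M_{\mathrm{pm}}:=54\big(\Delta+\sigma^3L_F^{-2}+L_F^{3/2}\sigma^3+1\big).
\]
Take any integer
\begin{align}\label{K-pm}
K\ge\max\bigg\{\Big(\frac{(3M_{\mathrm{pm}})^{2/3}}{\epsilon_g}\Big)^{7/4},\Big(\frac{(108M_{\mathrm{pm}})^{1/3}}{\epsilon_H}\Big)^7,\Big(\frac{2L}9\Big)^{7/2},\Big(\frac{7L_F}3\Big)^{7/2},1\bigg\},
\end{align}
and run Algorithm~\ref{alg:pm} with
\[
\eta=\frac1{9K^{2/7}},\qquad\theta=\frac{7L_F}{3K^{2/7}},\qquad\delta=\frac1{9K^{4/7}}.
\]
Then $x^{\iota_K}$ is an $(\epsilon_g,\epsilon_H)$-SSOSP of \eqref{pb}.
\end{theorem}

\section{SCRN with recursive momentum}\label{sec:rm}

The second method of \cite{YHWP}, Algorithm~\ref{alg:rm}, evaluates each Hessian sample at two consecutive iterates. It requires the samples to be smooth on average.

\begin{assumption}\label{asp:smooth}
For some $L_H>0$ and all $x,y\in\R^n$, one has $\E_\xi[\|H(y;\xi)-H(x;\xi)\|_F^3]\le L_H^3\|y-x\|^3$.
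\end{assumption}

\begin{algorithm}[!htbp]
\caption{SCRN with recursive momentum \cite{YHWP}}\label{alg:rm}
\begin{algorithmic}[0]
\State Run Algorithm~\ref{alg:pm} with \eqref{upd-pm} replaced by
\begin{align}\label{upd-rm}
M_k=(1-\theta)M_{k-1}+H(x^k;\xi^k)-(1-\theta)H(x^{k-1};\xi^k).
\end{align}
\end{algorithmic}
\end{algorithm}

The next result is \cite[Theorem 2]{YHWP}; it is also proved in Section~\ref{subsec:final}.

\begin{theorem}\label{th:rm}
Let Assumptions~\ref{asp:basic} and~\ref{asp:smooth} hold, let $\epsilon_g,\epsilon_H\in(0,1)$, and set
\[
\Lambda:=(L_F^3+L_H^3)^{1/3},\qquad M_{\mathrm{rm}}:=75\big(\Delta+\sigma^3\Lambda^{-2}+\Lambda^3\sigma^3+1\big).
\]
Take any integer
\begin{align}\label{K-rm}
K\ge\max\bigg\{\Big(\frac{(3M_{\mathrm{rm}})^{2/3}}{\epsilon_g}\Big)^{5/3},\Big(\frac{(281M_{\mathrm{rm}})^{1/3}}{\epsilon_H}\Big)^5,\Big(\frac{2L}{17}\Big)^5,7\Lambda^5,1\bigg\},
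\end{align}
and run Algorithm~\ref{alg:rm} with
\[
\eta=\frac1{17K^{1/5}},\qquad\theta=\frac{625\Lambda^2}{289K^{2/5}},\qquad\delta=\frac1{17K^{3/5}}.
\]
Then $x^{\iota_K}$ is an $(\epsilon_g,\epsilon_H)$-SSOSP of \eqref{pb}.
\end{theorem}

\section{Proof of the main results}\label{sec:proof}

We treat the two algorithms together. In Lemmas~\ref{lem:step}--\ref{lem:main}, $K\ge1$ is fixed, Assumption~\ref{asp:basic} holds, Assumption~\ref{asp:smooth} holds in the case of Algorithm~\ref{alg:rm}, and the parameters satisfy
\begin{align}\label{cond}
L\eta\le\tfrac12,\qquad\theta\le1,\qquad
\begin{cases}
L_F\eta\le\theta/20&\text{for Algorithm~\ref{alg:pm}},\\
(L_F+L_H)\eta\le\sqrt\theta/12&\text{for Algorithm~\ref{alg:rm}}.
\end{cases}
\end{align}
For a random sequence $U=(U_k)$, define
\[
[U]_p:=\Big(\frac1K\sum_{k=0}^{K-1}\E[|U_k|^p]\Big)^{1/p},
\]
where $|\cdot|$ is the Euclidean or Frobenius norm. This is the $L^p$ norm of $U_{\iota_K-1}$, so the H\"older and Minkowski inequalities apply to it. The scaled steps, the estimation errors, and the two numbers to be compared are
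\[
s^k:=\frac{x^{k+1}-x^k}{\eta},\quad d^k:=g^k-\nabla f(x^k),\quad D_k:=M_k-\nabla^2f(x^k),\qquad r:=[s]_3,\quad e:=[D]_3.
\]
Assumption~\ref{asp:basic} gives $[d]_{3/2}\le\delta$ and $\E[\|D_0\|_F^3]\le\sigma^3$.

\subsection{Averaged properties of the cubic steps}

The first lemma bounds $r$ in terms of $e$, and shows that these two numbers control stationarity.

\begin{lemma}\label{lem:step}
The numbers $r$ and $e$ are finite, and
\begin{gather}
\frac{r^3}6\le\frac{er^2}2+\frac{\delta r}\eta+\frac\Delta{K\eta^2},\label{ineq-r}\\
\E[\|\nabla f(x^{\iota_K})\|^{3/2}]^{2/3}\le\eta\big(\tfrac34r^2+er\big)+\delta,\qquad\E[\lambda_-(x^{\iota_K})^3]^{1/3}\le r+e.\label{ineq-stat}
\end{gather}
\end{lemma}

\begin{proof}
Fix $k$ and drop it from $s,g,d,M,D$. By \eqref{model}, $s$ minimizes $m(u):=g^Tu/\eta+\frac12u^TMu+\frac16\|u\|^3$. With $A:=M+\frac12\|s\|I$, the classical optimality conditions \cite{NP} read
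\begin{align}\label{opt}
g=-\eta As,\qquad A\succeq0.
\end{align}
(The first is $\nabla m(s)=0$. It gives $0\le m(u)-m(s)=\frac12(u-s)^TA(u-s)$ whenever $\|u\|=\|s\|$, and the multiples of such vectors $u-s$ are dense if $s\ne0$. If $s=0$, then $A=\nabla^2m(0)\succeq0$.)

The first condition implies $\frac12\|s\|^2\le\|M\|\|s\|+\|g\|/\eta$, so $\|s\|\le2\|M\|+(2\|g\|/\eta)^{1/2}$. If $x^0,\ldots,x^k\in L^3$, then $M\in L^3$ and $g\in L^{3/2}$ by Assumption~\ref{asp:basic}, as $\nabla^2f$ grows at most linearly and $\nabla f$ at most quadratically. Hence $x^{k+1}\in L^3$, and $r,e<\infty$ by induction.

Now substitute $\nabla f(x^k)=-\eta As-d$ and $\nabla^2f(x^k)=A-\frac12\|s\|I-D$ into \eqref{taylor0} and \eqref{taylor1} with $h=\eta s$, and into $\nabla^2f(x^{k+1})\succeq\nabla^2f(x^k)-L\eta\|s\|I$. Since $A\succeq0$, $L\eta\le\frac12$, and $\|D\|\le\|D\|_F$, we get
\begin{align*}
f(x^{k+1})-f(x^k)&\le\eta^2\big(-\tfrac14\|s\|^3+\tfrac1{12}\|s\|^3+\tfrac12\|D\|_F\|s\|^2\big)+\eta\|d\|\|s\|,\\
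\|\nabla f(x^{k+1})\|&\le\eta\big(\tfrac12\|s\|^2+\tfrac14\|s\|^2+\|D\|_F\|s\|\big)+\|d\|,\\
\lambda_-(x^{k+1})&\le\tfrac12\|s\|+\tfrac12\|s\|+\|D\|_F.
\end{align*}
Summed over $k=0,\ldots,K-1$, the left side of the first line is at least $-\Delta$. Taking expectations and using H\"older's inequality gives \eqref{ineq-r}. Applying $[\,\cdot\,]_{3/2}$ to the second line and $[\,\cdot\,]_3$ to the third gives \eqref{ineq-stat}.
\end{proof}

\subsection{Averaged error of the Hessian estimators}

The second lemma bounds $e$ in terms of $r$.

\begin{lemma}\label{lem:err}
With $a:=(1-\theta)e+\theta r/20$ and $b:=\theta\sigma+\sqrt\theta\,r/12$, one has
\begin{align}\label{ineq-e}
e^3\le a^3+(e+2a)b^2+\frac{\sigma^3}K.
\end{align}
\end{lemma}

\begin{proof}
Let $N_k(x):=H(x;\xi^{k+1})-\nabla^2f(x)$. The updates \eqref{upd-pm} and \eqref{upd-rm} both take the form $D_{k+1}=X_k+Z_k$, where, respectively,
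\begin{align*}
X_k&=(1-\theta)\big(D_k+\nabla^2f(x^k)-\nabla^2f(x^{k+1})\big),&Z_k&=\theta N_k(x^{k+1});\\
X_k&=(1-\theta)D_k,&Z_k&=\theta N_k(x^k)+N_k(x^{k+1})-N_k(x^k).
\end{align*}
In the first case $[X]_3\le(1-\theta)e+L_F\eta r$ and $[Z]_3\le\theta\sigma$. In the second case $[X]_3=(1-\theta)e$ and $[Z]_3\le\theta\sigma+(L_F+L_H)\eta r$. Thus $[X]_3\le a$ and $[Z]_3\le b$ in both cases, by \eqref{cond}.

Apply the polynomial identity
\begin{align}\label{identity}
w^3=u^3+\tfrac32u(w^2-u^2)+\big(w+\tfrac12u\big)(w-u)^2
\end{align}
to $w=\|D_{k+1}\|_F$ and $u=\|X_k\|_F$. Since $w^2-u^2=2\langle X_k,Z_k\rangle+\|Z_k\|_F^2$ and $|w-u|\le\|Z_k\|_F$, it yields
\[
\|D_{k+1}\|_F^3\le\|X_k\|_F^3+3\|X_k\|_F\langle X_k,Z_k\rangle+\big(\|D_{k+1}\|_F+2\|X_k\|_F\big)\|Z_k\|_F^2.
\]
All terms are integrable because $a,b<\infty$. Given the history up to $x^{k+1}$, the matrix $X_k$ is fixed and $Z_k$ has mean zero, so the middle term has expectation zero. Take expectations, sum over $k=0,\ldots,K-2$, add $\E[\|D_0\|_F^3]\le\sigma^3$, and divide by $K$. H\"older's inequality then gives $e^3\le[X]_3^3+(e+2[X]_3)[Z]_3^2+\sigma^3/K$, which implies \eqref{ineq-e}.
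\end{proof}

\subsection{Proof of the main results in Sections \ref{sec:pm} and \ref{sec:rm}}\label{subsec:final}

We now compare $r$ with $4e$. The four terms in \eqref{def-v} below account for the initial gap, the gradient error, the initial Hessian error, and the Hessian noise that remains after averaging.

\begin{lemma}\label{lem:main}
Define $v>0$ by
\begin{align}\label{def-v}
v^3:=\max\bigg\{\frac{9\Delta}{16K\eta^2},\ 27\Big(\frac\delta\eta\Big)^{3/2},\ \frac{27\sigma^3}{K\theta},\ 12\sigma^3\theta^{3/2}\bigg\}.
\end{align}
Then $\E[\|\nabla f(x^{\iota_K})\|^{3/2}]\le(17\eta)^{3/2}v^3$ and $\E[\lambda_-(x^{\iota_K})^3]\le125v^3$.
\end{lemma}

\begin{proof}
By \eqref{ineq-stat} and $\delta\le\eta v^2/9$, it suffices to show that $\max\{r,4e\}\le4v$. Suppose that this fails.

\emph{Case 1: $r\ge4e$, and so $r>4v$.} Dividing \eqref{ineq-r} by $r^3$ and using the first two terms of \eqref{def-v} gives
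\[
\frac16\le\frac18+\frac1{144}+\frac1{36}=\frac{23}{144},
\]
a contradiction.

\emph{Case 2: $r<4e$, and so $e>v$.} The last two terms of \eqref{def-v} give $\sigma^3/K\le\theta e^3/27$ and $\sigma\sqrt\theta\le\frac49e$. Hence $a\le qe$ with $q:=1-\frac45\theta$, and $b\le(\frac49+\frac13)\sqrt\theta\,e=\frac79\sqrt\theta\,e$. Dividing \eqref{ineq-e} by $\theta e^3$ gives
\[
\frac45(1+q+q^2)=\frac{1-q^3}\theta\le\frac{49}{81}(1+2q)+\frac1{27}.
\]
We have $1+2q\le\frac65(1+q+q^2)$, because $(1-2q)^2+2q^2\ge0$. Dividing by $1+q+q^2\ge1$ therefore gives $\frac45\le\frac{49}{81}\cdot\frac65+\frac1{27}=\frac{103}{135}$, again a contradiction.
\end{proof}

Both theorems now follow by substituting their parameters.

\begin{proof}[Proof of Theorem~\ref{th:pm}]
The third and fourth terms in \eqref{K-pm} ensure $L\eta\le\frac12$ and $\theta\le1$. Since $\theta=21L_F\eta$, condition \eqref{cond} holds. Using $1/\theta\le1/\theta^2$ in the third term of \eqref{def-v}, we find
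\[
v^3\le\max\big\{46\Delta,\ 27,\ 5\sigma^3L_F^{-2},\ 43L_F^{3/2}\sigma^3\big\}K^{-3/7}\le\tfrac{46}{54}M_{\mathrm{pm}}K^{-3/7}.
\]
As $(17\eta)^{3/2}\le3K^{-3/7}$, Lemma~\ref{lem:main} and \eqref{K-pm} give
\[
\E[\|\nabla f(x^{\iota_K})\|^{3/2}]\le3M_{\mathrm{pm}}K^{-6/7}\le\epsilon_g^{3/2},\qquad\E[\lambda_-(x^{\iota_K})^3]\le108M_{\mathrm{pm}}K^{-3/7}\le\epsilon_H^3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rm}]
The third and fourth terms in \eqref{K-rm} ensure $L\eta\le\frac12$ and $\theta\le1$, because $(25/17)^5<7$. Since $\sqrt\theta=25\Lambda\eta$ and $L_F+L_H\le2\Lambda$, condition \eqref{cond} holds. From \eqref{def-v},
\[
v^3\le\max\big\{163\Delta,\ 27,\ 13\sigma^3\Lambda^{-2},\ 39\Lambda^3\sigma^3\big\}K^{-3/5}\le\tfrac{163}{75}M_{\mathrm{rm}}K^{-3/5}.
\]
As $(17\eta)^{3/2}=K^{-3/10}$, Lemma~\ref{lem:main} and \eqref{K-rm} give
\[
\E[\|\nabla f(x^{\iota_K})\|^{3/2}]\le3M_{\mathrm{rm}}K^{-9/10}\le\epsilon_g^{3/2},\qquad\E[\lambda_-(x^{\iota_K})^3]\le281M_{\mathrm{rm}}K^{-3/5}\le\epsilon_H^3.\qedhere
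\]
\end{proof}

\begin{remark}\label{rem:const}
In the July 2025 version of \cite{YHWP}, summing the potential inequalities produces the coefficient $18\cdot11789/9^3\approx291$ for $L_F^{3/2}\sigma^3$ and the coefficient $625^3/17^{9/2}\approx709$ for $\Lambda^3\sigma^3$. These exceed the values $54$ and $75$ in $M_{\mathrm{pm}}$ and $M_{\mathrm{rm}}$. The discrepancy does not affect the orders of complexity, and the proofs above show that both theorems hold with the constants as stated.
\end{remark}

\end{document}
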